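\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\normone}[1]{\lVert #1\rVert_1}
\newcommand{\norminf}[1]{\lVert #1\rVert_\infty}
\newcommand{\ind}[1]{\mathbf1\{#1\}}
\newcommand{\be}{\bar\epsilon}
\newcommand{\bg}{\phi_{\rm bg}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Variance Reduction and Its Sign-Based Variants\\
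Are Optimal in Every Dimension $d\ge64$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction finds an $\epsilon$-stationary point with $O(\epsilon^{-3})$
stochastic gradients, or with $O(M+\sqrt M\epsilon^{-2})$ component gradients of a
sum of $M$ functions. The matching lower bounds let the dimension grow with
$1/\epsilon$. They leave room for faster methods in every fixed dimension, and
they cannot certify the $\ell_1$ rates of sign-based methods, which contain the
dimension explicitly. We determine these complexities, up to universal constants,
in every dimension $d\ge64$. With $n\le2^d$ workers, reaching $\ell_1$ accuracy
$\epsilon$ takes
$\Theta\bigl(dL\Delta/\epsilon^2+d^{3/2}\sigma L\Delta/(n\epsilon^3)+d\sigma^2/(n\epsilon^2)\bigr)$
rounds, where $L$ is the smoothness constant, $\Delta$ the initial gap, and
$\sigma$ the noise level. Finite sums take
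$\Theta(M+d\sqrt ML\Delta/\epsilon^2)$ component calls. The $\ell_2$ complexities
are the same expressions without the factors of $d$. The lower bounds hold for
all randomized algorithms, even with function values, reusable smooth samples,
bounded noise, and unlimited communication. If the components are smooth in the
$\ell_\infty$ norm, the finite-sum complexity is
$\Theta(M+\min\{M,\sqrt{dM}\}L\Delta/\epsilon^2)$, so variance reduction gives no
gain once $d\ge M$.
\end{abstract}

\section{Introduction}
We study how many oracle calls $n$ workers need to find a stationary point of a
smooth nonconvex objective
\begin{equation}
f(x)=\frac1n\sum_{j=1}^nf_j(x),\qquad
f_j(x)=\E_{\xi\sim\mathcal D_j}F_j(x;\xi),\qquad x\in\R^d,
\label{eq:problem}
\end{equation}
where worker $j$ samples from $\mathcal D_j$. We ask the same question for the
finite sum
\begin{equation}
f(x)=\frac1n\sum_{j=1}^nf_j(x),\qquad f_j(x)=\frac1m\sum_{i=1}^mf_{j,i}(x),
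\label{eq:fs-problem}
\end{equation}
which has $M=nm$ components. The case $n=1$ is classical stochastic or finite-sum
optimization.

Recursive variance reduction \citep{nguyen2017,fang2018,cutkosky2019,li2021}
reaches $\norm{\nabla f}\le\epsilon$ with $O(\epsilon^{-3})$ calls
for~\eqref{eq:problem} and $O(M+\sqrt M\epsilon^{-2})$ calls
for~\eqref{eq:fs-problem}. Combined with sign updates \citep{bernstein2018}, it
controls the larger $\ell_1$ norm. \citet{jiang2024} obtained the rate
$O(\sqrt d\,K^{-1/3})$ after $K$ iterations and the finite-sum complexity
$O(M+d\sqrt M\epsilon^{-2})$. \citet{jiang2026} extended these results to
heterogeneous workers. For a compressor of constant relative variance, their
method DVR-Sign satisfies
\begin{equation}
\E\normone{\nabla f(\hat x)}
=O\!\left(\sqrt{\frac dK}+\frac{\sqrt d}{(nK)^{1/3}}\right).
\label{eq:known}
\end{equation}

Such rates are called optimal on the strength of the Euclidean lower bounds of
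\citet{arjevani2023} for stochastic problems, and of \citet{fang2018},
\citet{zhougu2019}, and \citet{peng2026} for finite sums. In all of these works,
the dimension of the hard instance grows with $1/\epsilon$. For a given $d$, they
say nothing once $K$ is large, which is the regime that \eqref{eq:known}
describes. The distinction can matter. In fixed dimension, cutting-plane methods
beat the dimension-free rates of convex optimization, and quasi-Newton methods
beat those of nonconvex optimization with a Lipschitz Hessian
\citep{jiangqn2025}. \citet{tao2026} prove $\ell_1$ lower bounds for SignSGD, but
do not cover variance reduction.

For a single function with an exact oracle, fixed dimension is better
understood. Gradient descent can be beaten when $d\le2$
\citep{vavasis1993,bubeck2020,chewi2023,hollender2023}. \citet{zhou2026} recently
proved that it is optimal for $d\ge7$; see also \citet{fixed2027}. These results
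give the lower bound $\Omega(\epsilon^{-2})$, with no dependence on the noise or
on $M$, and they concern sequential algorithms.

This paper shows that the dimension-free complexities of variance reduction are
already attained in dimension $64$. We construct a random valley whose future is
hard to detect even when each deviation is weighted by its squared size. We then
split the valley into smooth components, each of which carries very little
information about it, and measure that information by an adversary argument for
noisy queries. The valley adapts the channel and nested platforms of
\citet{zhou2026}. The splitting uses weakly biased signs with a prescribed
average, as in \citet{peng2026}. The adversary argument extends that of
\citet{aaronson2006}.

\paragraph{Our contributions.}
The bounds below hold for every $d\ge64$ and contain no logarithmic factors.
\begin{itemize}
\item For stochastic problems, we determine the minimax number of rounds in the
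$\ell_1$ and $\ell_2$ criteria for all $n\le2^d$
(Theorem~\ref{thm:stochastic}). In particular, $\Omega(\epsilon^{-3})$ calls are
necessary in fixed dimension, and neither term of \eqref{eq:known} can be
improved (Corollary~\ref{cor:rate}).
\item For finite sums, we determine both the number of rounds and the total
number of calls (Theorem~\ref{thm:finite}). The same instances give tight lower
bounds for methods of every order (Corollary~\ref{cor:higher}).
\item Under $\ell_\infty$ smoothness, where sign descent is dimension-free, we
show that the best possible gain from variance reduction is a factor of order
$\max\{1,\sqrt{M/d}\}$ (Theorem~\ref{thm:infty}).
\end{itemize}
We have not optimized the number $64$ or the universal constants, which are
large. We do not settle smaller dimensions, or the best dependence on the
variance of a compressor.

\section{Assumptions}
\label{sec:assumptions}
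Throughout, $f(0)-\inf f\le\Delta$. The letters $c$ and $C$ denote positive
universal constants that may change from line to line. A function is $L$-smooth
if its gradient is $L$-Lipschitz in $\ell_2$.

For problem~\eqref{eq:problem}, we use the standard conditions of variance
reduction.
\begin{assumption}\label{ass:stochastic}
For all $j,x,y$, we have $\E_\xi\nabla F_j(x;\xi)=\nabla f_j(x)$ and
\[
\E_\xi\norm{\nabla F_j(x;\xi)-\nabla f_j(x)}^2\le\sigma^2,\qquad
\E_\xi\norm{\nabla F_j(x;\xi)-\nabla F_j(y;\xi)}^2\le L^2\norm{x-y}^2.
\]
\end{assumption}
Our hard instances satisfy a more restrictive condition, which makes the lower
bound stronger.
\begin{assumption}\label{ass:strong}
All workers sample the same random function $F(\cdot;\xi)$, with mean $f$. Every
realization is $L$-smooth, and for all $x,\xi$,
\[
\norm{\nabla F(x;\xi)-\nabla f(x)}\le\sigma,\qquad
\norm{\nabla f(x)}\le\sqrt{L\Delta}.
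\]
\end{assumption}
For problem~\eqref{eq:fs-problem}, we consider two geometries.
\begin{assumption}\label{ass:finite}
Every component $f_{j,i}$ is $L$-smooth.
\end{assumption}
\begin{assumption}\label{ass:infty}
For all $j,i,x,y$, we have
$\normone{\nabla f_{j,i}(x)-\nabla f_{j,i}(y)}\le L\norminf{x-y}$.
\end{assumption}

A \emph{call} returns the exact value and gradient of one component, or of one
sample function, at a chosen point. The sample may be fresh or any sample drawn
earlier. In a \emph{round}, each worker makes at most one call. Algorithms may be
randomized and may compute and communicate without limit between rounds. Budgets
of calls or rounds hold on every run.

The \emph{$\ell_1$ criterion} is $\E\normone{\nabla f(\hat x)}\le\epsilon$ and the
\emph{$\ell_2$ criterion} is $\E\norm{\nabla f(\hat x)}\le\epsilon$, where
$\hat x$ is the output. To treat them together, write
\begin{equation}
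\be=\epsilon/\sqrt d\ \text{ for the $\ell_1$ criterion},\qquad
\be=\epsilon\ \text{ for the $\ell_2$ criterion}.
\end{equation}
The minimax complexity is the smallest budget with which some algorithm meets the
criterion on every instance of the class, in the given dimension $d$.

\section{The proposed construction}
\label{sec:construction}
We first explain why the existing hard instances do not suffice. We then describe
the valley, split it into components, and recall a method that matches the
resulting lower bounds.

\subsection{Earlier hard instances and their limitations}
\paragraph{Chains.}
The chain of \citet{carmon2020} uses a new orthogonal direction at every stage.
An algorithm that has not found the current direction learns nothing about the
later ones. The noise therefore has to hide only one small gradient at a time. In
fixed dimension, there are not enough directions for this.

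\paragraph{Valleys.}
In fixed dimension, the hard function has a long valley with an unknown course.
An algorithm can probe any part of it out of order. A valley of length $T$ also
has walls of height up to order $T$, which can be much larger than the noise. It
is thus not enough to bound the probability of touching an unknown wall. We must
also control the squared height of that wall, which governs the information in a
noisy reply.

\subsection{A valley that is hard to predict}
Write $x=(t,u)\in\R\times\R^k$ and regard $t$ as time. In the next proposition,
$G_\tau$ is the part of the valley that has been dug by time $\tau$.

\begin{proposition}[Hidden valley]\label{prop:valley}
There are universal constants $C,T_0$ such that the following holds for every
$k\ge63$ and $T\ge T_0$. There exist a set $\mathcal T$ of integers with
$T/4\le|\mathcal T|\le T$, a finite family $\theta$ of independent random vectors,
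and increasing subfamilies $(\theta_\tau)_{\tau\in\mathcal T}$. The family $\theta$
determines a point $Z\in\R^k$ and a function $G:\R^{1+k}\to\R$, and $\theta_\tau$
determines a function $G_\tau$, with these properties.
\begin{enumerate}
\item[(i)] $G$ and all $G_\tau$ are $4$-smooth, and $G_\tau\ge G_{\tau'}\ge G$ for
$\tau\le\tau'$. Also, $G(0)-\inf G\le4T$ and $\norm{\nabla G}\le C\sqrt T$
everywhere.
\item[(ii)] If $\norm{\nabla G(t,u)}<1/40$, then $\norm{u-Z}\le6$. For every $u$ and
$\tau$, we have $\Pr(\norm{u-Z}\le12\mid\theta_\tau)\le T^{-2}$.
\item[(iii)] For every $x=(t,u)$ and $\tau\in\mathcal T$, with $D=1+|t-\tau|$,
\begin{equation}
G_\tau(x)-G(x)\le CD^{\sqrt2},\qquad
\Pr\bigl(G(x)<G_\tau(x)\mid\theta_\tau\bigr)\le(C/D)^{k/16}.
\label{eq:hidden}
\end{equation}
\end{enumerate}
The conditional bounds hold for every value of $\theta_\tau$.
\end{proposition}
\noindent\emph{Construction and intuition.}
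The valley follows a random path that rests and moves on many time scales. Around
each resting period we place a platform that slopes back toward its entrance.
The platforms keep the nearby walls low and do not reveal where the path goes
next. We take the minimum of these convex pieces and smooth it once, by a
sup-convolution. Appendix~\ref{app:valley} gives the proof.

\subsection{Splitting the valley into components}
Take $k=63$ and sample $G$ on a lattice. At each site, we replace the value of $G$
by $N$ numbers that deviate from it by order $\sqrt N$ but have almost the right
average. Interpolating the $i$th numbers gives the $i$th component. Learning one
lattice value to constant accuracy then costs order $N$ calls. The next theorem
shows that this cost must be paid order $T$ times.

\begin{theorem}\label{thm:core}
For every integer $N\ge1$ and every $T\ge T_0$, there are random $C^\infty$
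functions $f_1,\ldots,f_N$ on $\R^{64}$, with average $f$, such that
$f(0)-\inf f\le5T$ and, everywhere,
\[
\norm{\nabla f}\le C\sqrt T,\qquad
\norm{\nabla f_i-\nabla f}\le C\sqrt N,\qquad
\lVert\nabla^{p+1}f_i\rVert_{\rm op}\le C_p\sqrt N\quad(p\ge1),
\]
where $C_p$ depends only on $p$. Every randomized algorithm that makes at most
$cNT$ calls satisfies
\[
\Pr\bigl(\norm{\nabla f(\hat x)}>1/100\bigr)\ge2/5.
\]
This holds even if each call returns all derivatives of the chosen component.
\end{theorem}

The proof compares $G$ with a copy $G'$ that is resampled after a uniformly random
time in $\mathcal T$. By \eqref{eq:hidden}, at every point $x$,
\begin{equation}
\E\Bigl[\bigl(1+(G(x)-G'(x))^2\bigr)\ind{G'(x)<G(x)}\Bigm|\theta\Bigr]\le\frac CT.
\label{eq:one-sided}
\end{equation}
The estimate is necessarily one-sided, because at the end of the valley of $G$
the copy $G'$ is usually far higher. We therefore measure information by the
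triangular discrimination. Its chain rule lets us charge each observation to
whichever of the two functions is higher at the observed site.

Theorem~\ref{thm:core} limits the total work. A second statement limits what
parallel calls can achieve.

\begin{proposition}\label{prop:parallel}
Let $G$ be as in Proposition~\ref{prop:valley}. Suppose that a randomized
algorithm obtains the value and gradient of $G$ at $n$ points per round, for at
most $cTn^{-32/k}$ rounds. Then $\Pr(\norm{\nabla G(\hat x)}>1/100)\ge2/5$.
\end{proposition}

\subsection{A matching method}
The upper bounds need no new algorithm. Algorithm~\ref{alg:vr} is SPIDER
\citep{fang2018} with the steepest direction for the chosen criterion. With sign
steps, it is an uncompressed mini-batch form of DVR-Sign-FS \citep{jiang2026}. We
include its short analysis so that every parameter can be compared.

\begin{algorithm}[ht]
\caption{Recursive variance reduction with steepest steps}
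\label{alg:vr}
\begin{algorithmic}[1]
\Require steps $I$, step size $\eta$, refresh period $q$, batch size $b$; set $x_1=0$.
\For{$t=1,\ldots,I$}
\If{$q$ divides $t-1$}
\State Let $z_t$ be the full gradient at $x_t$, or a large-batch estimate of it.
\Else
\State Each worker evaluates $b$ fresh samples at both $x_t$ and $x_{t-1}$.
\State Let $z_t$ be $z_{t-1}$ plus the average of the $nb$ gradient differences.
\EndIf
\State Set $s_t=\Sign(z_t)/\sqrt d$ for $\ell_1$, or $s_t=z_t/\norm{z_t}$ for $\ell_2$ (with $0/0=0$).
\State Set $x_{t+1}=x_t-\eta s_t$.
\EndFor
\State \Return a uniformly random one of $x_1,\ldots,x_I$.
\end{algorithmic}
\end{algorithm}

\section{Stochastic bounds}
\label{sec:stochastic}
From now on, $C_0$ is a sufficiently large universal constant.

\begin{theorem}\label{thm:stochastic}
Let $d\ge64$, $n\le2^d$, $\sigma\ge0$, and $L\Delta\ge C_0\be^2$. Under
Assumption~\ref{ass:stochastic}, and also under Assumption~\ref{ass:strong}, the
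minimax number of rounds is
\begin{align}
&\Theta\!\left(\frac{dL\Delta}{\epsilon^2}+\frac{d^{3/2}\sigma L\Delta}{n\epsilon^3}
+\frac{d\sigma^2}{n\epsilon^2}\right)&&\text{for the $\ell_1$ criterion},\\
&\Theta\!\left(\frac{L\Delta}{\epsilon^2}+\frac{\sigma L\Delta}{n\epsilon^3}
+\frac{\sigma^2}{n\epsilon^2}\right)&&\text{for the $\ell_2$ criterion}.
\end{align}
The implied constants are universal.
\end{theorem}
\noindent\textbf{Remark:} The condition $n\le2^d$ is used only for the first term.
Lower bounds for parallel algorithms were previously known when the dimension is
polynomial in $1/\epsilon$ \citep{zhou2025}.

Solving for the accuracy gives a statement in the setting of \citet{jiang2026},
who assume a bound on the second moment of the stochastic gradients.

\begin{corollary}\label{cor:rate}
Fix $L,H,\Delta>0$. There is $c_1=c_1(L,H,\Delta)>0$ with the following property.
For all $d\ge64$, $n\le2^d$, and $K\ge1$, and for every $K$-round algorithm, there
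is an instance with $L$-smooth samples and $\norm{\nabla F_j(x;\xi)}\le H$ on which
\[
\E\normone{\nabla f(\hat x)}\ge c_1\left(\sqrt{\frac dK}+\frac{\sqrt d}{(nK)^{1/3}}\right).
\]
\end{corollary}
\noindent\textbf{Remark:} Unbiased quantization with constant relative variance
needs $O(d)$ bits in expectation and one scalar per message \citep{alistarh2017}.
With such a compressor, $K$ iterations of DVR-Sign use $O(K)$ rounds and
attain~\eqref{eq:known}. Its dependence on $d$, $n$, and $K$ is therefore optimal,
even among methods that do not compress at all.

\section{Bounds for finite-sum problems}
\label{sec:finite}
\subsection{Components that are smooth in \texorpdfstring{$\ell_2$}{l2}}

\begin{theorem}\label{thm:finite}
Let $d\ge64$ and $L\Delta\ge C_0\be^2$. Under Assumption~\ref{ass:finite}, the
minimax total number of calls is
\[
\Theta\!\left(M+\frac{d\sqrt M\,L\Delta}{\epsilon^2}\right)\ \text{for $\ell_1$},\qquad
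\Theta\!\left(M+\frac{\sqrt M\,L\Delta}{\epsilon^2}\right)\ \text{for $\ell_2$}.
\]
If also $n\le2^d$, the minimax number of rounds is
\[
\Theta\!\left(m+\frac{L\Delta}{\be^2}\left[1+\sqrt{\frac mn}\right]\right).
\]
\end{theorem}
\noindent\textbf{Remark:} The $\ell_1$ call complexity matches SSVR-FS
\citep{jiang2024}. The $\ell_1$ round complexity matches DVR-Sign-FS with a
compressor of constant relative variance.

Theorem~\ref{thm:core} controls all derivatives, so it also applies to
higher-order methods.

\begin{corollary}\label{cor:higher}
Let $d\ge64$ and $p\ge1$. Suppose that each component has an $L_p$-Lipschitz $p$th
derivative, and that calls return all derivatives through order $p$. If
$\Delta L_p^{1/p}\epsilon^{-(p+1)/p}M^{-1/(2p)}$ exceeds a constant depending only
on $p$, the $\ell_2$ criterion requires
$\Omega_p\bigl(M^{1-1/(2p)}\Delta L_p^{1/p}\epsilon^{-(p+1)/p}\bigr)$ calls.
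\end{corollary}
\noindent\textbf{Remark:} \citet{wu2026} showed that this order is the complexity
when the worst case ranges over all dimensions. The corollary shows that
dimension $64$ is already the worst case.

\subsection{Components that are smooth in \texorpdfstring{$\ell_\infty$}{l-infinity}}
Under Assumption~\ref{ass:infty}, sign descent with full gradients uses
$O(ML\Delta/\epsilon^2)$ calls in any dimension. One might hope that variance
reduction replaces $M$ by $\sqrt M$ and keeps the bound free of $d$. This is
impossible.

\begin{theorem}\label{thm:infty}
Let $d\ge64$ and $L\Delta\ge C_0\epsilon^2$. Under Assumption~\ref{ass:infty}, the
minimax total number of calls for the $\ell_1$ criterion is
\[
\Theta\!\left(M+\min\bigl\{M,\sqrt{dM}\bigr\}\frac{L\Delta}{\epsilon^2}\right).
\]
\end{theorem}
\noindent\textbf{Remark:} When $d\ge M$, full-batch sign descent is minimax optimal.

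\begin{thebibliography}{99}
\small
\bibitem[Aaronson(2006)]{aaronson2006}
S.~Aaronson. Lower bounds for local search by quantum arguments.
\emph{SIAM J. Comput.}, 35(4), 2006.
\bibitem[Alistarh et~al.(2017)]{alistarh2017}
D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovic. QSGD:
Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}, 2017.
\bibitem[Arjevani et~al.(2023)]{arjevani2023}
Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower
bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
\bibitem[arXiv:2612.42959(2027)]{fixed2027}
Finding stationary points in fixed dimension: The optimality of gradient descent
and the power of randomization. arXiv:2612.42959, 2027.
\bibitem[Bernstein et~al.(2018)]{bernstein2018}
J.~Bernstein, Y.-X. Wang, K.~Azizzadenesheli, and A.~Anandkumar. signSGD:
Compressed optimisation for non-convex problems. \emph{ICML}, 2018.
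\bibitem[Bubeck and Mikulincer(2020)]{bubeck2020}
S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. \emph{COLT}, 2020.
\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding
stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem[Chewi et~al.(2023)]{chewi2023}
S.~Chewi, S.~Bubeck, and A.~Salim. On the complexity of finding stationary points
of smooth functions in one dimension. \emph{ALT}, 2023.
\bibitem[Cutkosky and Orabona(2019)]{cutkosky2019}
A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD.
\emph{NeurIPS}, 2019.
\bibitem[Fang et~al.(2018)]{fang2018}
C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex
optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem[Hollender and Zampetakis(2023)]{hollender2023}
A.~Hollender and E.~Zampetakis. The computational complexity of finding
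stationary points in non-convex optimization. \emph{COLT}, 2023.
\bibitem[H\"ubler et~al.(2026)]{hubler2026}
F.~H\"ubler, T.~Pethick, and S.~Sra. Free heavy-tailed lunch for Muon: A
theoretical justification of empirical success. arXiv:2606.14560, 2026.
\bibitem[R.~Jiang et~al.(2025)]{jiangqn2025}
R.~Jiang, A.~Mokhtari, and F.~Patitucci. Improved complexity for smooth nonconvex
optimization: A two-level online learning approach with quasi-Newton methods.
\emph{STOC}, 2025.
\bibitem[Jiang et~al.(2024)]{jiang2024}
W.~Jiang, S.~Yang, W.~Yang, and L.~Zhang. Efficient sign-based optimization:
Accelerating convergence via variance reduction. \emph{NeurIPS}, 2024.
\bibitem[Jiang et~al.(2026)]{jiang2026}
W.~Jiang, Z.~Li, and L.~Zhang. Revisiting distributed sign-based variance
reduction. arXiv:2609.18656, 2026.
\bibitem[Kashin(1977)]{kashin1977}
B.~Kashin. Diameters of some finite-dimensional sets and classes of smooth
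functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41(2), 1977.
\bibitem[Lasry and Lions(1986)]{lasry1986}
J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces.
\emph{Israel J. Math.}, 55, 1986.
\bibitem[Li et~al.(2021)]{li2021}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik. PAGE: A simple and optimal
probabilistic gradient estimator for nonconvex optimization. \emph{ICML}, 2021.
\bibitem[Nguyen et~al.(2017)]{nguyen2017}
L.~Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for
machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem[Peng et~al.(2026)]{peng2026}
Y.~Peng, Z.~Tang, and W.~Jia. Dense weak hiding: Closing complexity gaps in
nonconvex and PL finite-sum optimization under individual smoothness.
arXiv:2609.00045, 2026.
\bibitem[Tao et~al.(2026)]{tao2026}
H.~Tao, D.~Yu, and L.~Zhang. When and why SignSGD outperforms SGD: A theoretical
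study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.
\bibitem[Vavasis(1993)]{vavasis1993}
S.~Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 3(1), 1993.
\bibitem[Wu et~al.(2026)]{wu2026}
W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching
upper and lower bounds for higher-order nonconvex finite-sum optimization.
arXiv:2609.28202, 2026.
\bibitem[Zhang and Lin(2026)]{zhanglin2026}
J.~Zhang and T.~Lin. Tight complexity of Muon under heavy-tailed noise.
arXiv:2605.18528, 2026.
\bibitem[Zhou and Gu(2019)]{zhougu2019}
D.~Zhou and Q.~Gu. Lower bounds for smooth nonconvex finite-sum optimization.
\emph{ICML}, 2019.
\bibitem[Zhou et~al.(2025)]{zhou2025}
H.~Zhou, A.~Han, A.~Takeda, and M.~Sugiyama. The adaptive complexity of finding a
stationary point. \emph{COLT}, 2025.
\bibitem[Zhou et~al.(2026)]{zhou2026}
H.~Zhou, C.~Liu, and T.~Suzuki. Gradient descent is optimal for nonconvex
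optimization when $d\ge7$. arXiv:2612.39689, 2026.
\end{thebibliography}

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:valley}}
\label{app:valley}
No constant in this appendix depends on $k$ or $T$.

\subsection{The random path}
For $l\in\mathbb Z$, let $R_l=R_0^{2^{l/8}}$ and $\delta_l=R_l/R_{l+1}$. Since
$(2^{1/8}-1)/\sqrt2>1/16$,
\begin{equation}
R_{l+4}=R_l^{\sqrt2},\qquad \delta_l\le R_{l+4}^{-1/16}.
\label{eq:scales}
\end{equation}
Fix the constant $R_0$ so large that $\delta_l\le10^{-3}$ and
$\delta_{l+1}\le\delta_l/2$ for all $l\ge-4$. Then take $T_0$ sufficiently large.
The \emph{levels} are $l=0,\ldots,l_*$, where $R_{l_*}\le T<R_{l_*+1}$.

For each level, set $U_{l,0}=0$. For $1\le i\le T/R_l+1$, let $U_{l,i}$ be uniform
on the centered ball of radius $R_{l-2}$ in $\R^k$. These vectors are independent
and form the family $\theta$. Put $P_l(t)=U_{l,i}$ on $[iR_l,(i+1)R_l-R_{l-1}]$,
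where we say that level $l$ \emph{rests}. Interpolate linearly between these
intervals. Define
\[
P(t)=\sum_{l=0}^{l_*}P_l(t)\quad(0\le t\le T),\qquad Z=P(T),
\]
and extend $P$ by $0$ for $t\le0$ and by $Z$ for $t\ge T$. Write
$\gamma(t)=(t,P(t))$. The Lipschitz constant of $P$ is at most
$2\sum_{l\ge0}\delta_{l-2}\le1/100$.

A \emph{level-$l$ interval} is a connected component $[a,b]$ of the set of times
in $[0,T]$ at which the levels $l,\ldots,l_*$ all rest. These intervals are
deterministic. Each has length at most $R_l$, and its left endpoint is a multiple
of $R_{l'}$ for some level $l'\ge l$. Only lower levels move on it, so
\begin{equation}
\norm{P(t)-P(a)}\le2\sum_{0\le l'<l}R_{l'-2}\le3R_{l-3}\qquad(a\le t\le b).
\label{eq:rest}
\end{equation}

Let $\mathcal T$ consist of the integers $\tau\in[0,T/2]$ that, for every level
$l$, are farther than $2R_{l-1}$ from all multiples of $R_l$. Level $l$ excludes at
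most $(2T/R_l)\cdot5R_{l-1}$ integers. The total excluded is at most $T/50$, so
$|\mathcal T|\ge T/4$. For $\tau\in\mathcal T$ and every level $l$, the interval
$[\tau-R_{l-1},\tau+R_{l-1}]$ lies in a level-$l$ interval. Define
$\theta_\tau=\{U_{l,i}:iR_l\le\tau\}$. Every level rests at time $\tau$, so
$\theta_\tau$ determines $P$ on $(-\infty,\tau]$.

Suppose that $s\le T$ and that $(\tau,s]$ contains a multiple of $R_l$. Then
$P_l(s)$ is a convex combination of two vectors outside $\theta_\tau$, and one of
them has weight at least $1/2$. Conditioning on all other vectors and comparing
volumes gives
\begin{equation}
\Pr\bigl(\norm{P(s)-u}\le\varrho\mid\theta_\tau\bigr)\le(2\varrho/R_{l-2})^k
\qquad(u\in\R^k,\ \varrho>0).
\label{eq:anti}
\end{equation}
Take $s=T$ and $l=l_*-1$. Then $R_{l-2}\ge T^{1/\sqrt2}$ by \eqref{eq:scales}, and
\eqref{eq:anti} proves the probability bound in~(ii).

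\subsection{The pieces}
We use three kinds of functions of $x=(t,u)$, called \emph{pieces}.
\begin{itemize}
\item The \emph{background} is
$\bg(x)=T+20+\sqrt{1+(t+T)^2}+\frac1{32}\sqrt{1+\norm u^2}$.
\item For each real $a\le T$, the \emph{path piece} is
$\phi_a(x)=t-2a+\dist(x,E)^2$, where $E=\{\gamma(a)\}$. Here we set $b=a$.
\item For each level-$l$ interval $[a,b]$, the \emph{platform} is
$\phi(x)=t-2a+20+\dist(x,E)^2$, where
\[
E=\bigl\{(t,u):\ t\le b,\ \norm{u-P(a)}\le\min\{t-a,\,4R_{l-3}\}\bigr\}.
\]
\end{itemize}
Every piece is convex and $2$-smooth. The background is $2$-Lipschitz and
satisfies $\bg(x)+t\ge20$. Every other piece has a \emph{start} $a$ and a compact
convex \emph{core} $E$. By \eqref{eq:rest},
\begin{equation}
\gamma([a,b])\subseteq E\subseteq\{(t,u):a\le t\le b,\ \norm{u-P(a)}\le t-a\}.
\label{eq:core}
\end{equation}
For such a piece, write $r=\dist(x,E)$. Then $a-t\le r$, and hence
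\begin{equation}
\phi(x)+t\ge r^2-2r\ge-1,\qquad \phi(x)\ge-T-1,\qquad \norm{\nabla\phi(x)}\le1+2r.
\label{eq:basic}
\end{equation}
For platforms, the extra constant gives $\phi(x)+t\ge19$.

Let $\Phi$ be the minimum of all pieces. Let $\Phi_\tau$ be the minimum of the
background and the pieces with start $a\le\tau$; it is determined by
$\theta_\tau$. On bounded sets only a compact family of pieces matters, because
$\phi_a\to\infty$ locally uniformly as $a\to-\infty$. A piece is \emph{active} at
$x$ if it attains the minimum there.

A piece other than the background that is active for $\Phi$ at $x$ satisfies
\begin{equation}
r\le C\sqrt T.
\label{eq:active}
\end{equation}
To see this, let $x'=(t',u')$ be the point of $E$ nearest to $x$. The inequality
$\phi(x)\le\bg(x)$ gives $r^2-3r\le\bg(x')-t'+2a$. If $a\ge0$, then $0\le t'\le T$
and $\norm{u'}\le T$. If $a<0$, then $x'=(a,0)$ and $|a+T|+a\le T$. In both cases
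the right side is at most $7T$.

\subsection{No stationary points before the end}
\begin{lemma}\label{lem:ascent}
Let $x=(t,u)$ and $\rho=\norm{u-P(t)}$. Unless $t>T-1$ and $\rho<4$, there is a
unit vector $e$ such that $\langle\nabla\phi(x),e\rangle\ge1/40$ for every piece
$\phi$ that is active for $\Phi$ at $x$.
\end{lemma}
\begin{proof}
\emph{Case 1: $\rho<4$ and $t\le T-1$.} Here $\Phi(x)+t\le\phi_t(x)+t=\rho^2<16$,
so only path pieces are active. With $a_0=t+1$,
\[
\phi_a(x)=-t-1+(a-a_0)^2+\norm{u-P(a)}^2 .
\]
Comparing an active $\phi_a$ with $\phi_{a_0}$ gives
\[
(a-a_0)^2\le\norm{u-P(a_0)}^2-\norm{u-P(a)}^2\le2\norm{u-P(a_0)}\frac{|a-a_0|}{100}.
\]
Thus $|a-a_0|\le0.1$ and $\partial_t\phi_a(x)=-1-2(a-a_0)\le-0.8$. Take $e=(-1,0)$.

\emph{Case 2: $\rho\ge4$ and $t<1-T$.} By \eqref{eq:active}, an active piece other
than the background has $a\le t+C\sqrt T<0$. It is therefore a path piece with
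$P(a)=P(t)=0$. In the direction $e=(0,u/\rho)$, its derivative is $2\rho$. The
derivative of the background is $\rho/(32\sqrt{1+\rho^2})\ge1/40$.

\emph{Case 3: $\rho\ge4$ and $t\ge1-T$.} Let $\bar t=t-\rho/8$ and
$\bar x=\gamma(\bar t)$, so that $\norm{x-\bar x}\le2\rho$. It suffices to prove
$\langle\nabla\phi(x),x-\bar x\rangle\ge\rho/20$ for every active piece. For the
background, this inner product is at least
$\rho/(8\sqrt2)-1.01\rho/32\ge\rho/20$. For any other active piece, we claim that
$\dist(\bar x,E)\le r$. Convexity then gives
$\langle\nabla\phi(x),x-\bar x\rangle\ge\phi(x)-\phi(\bar x)\ge\rho/8$.

If $a\le\bar t\le b$, then $\bar x\in E$ and the claim holds.

If $\bar t>b$, put $s=\min\{t,T\}\ge b$. We have $r\ge t-b$, and
$\phi(x)\le\phi_s(x)$ gives $r^2\le(t-s)^2+\rho^2$. Hence
$(s-b)^2\le(t-b)^2-(t-s)^2\le\rho^2$. It follows that
\[
\dist(\bar x,E)\le\norm{\gamma(\bar t)-\gamma(b)}\le\bar t-b+\rho/100\le t-b\le r.
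\]

If $\bar t<a$, put $v=a-t>-\rho/8$. When $v>0$, we have $t<T$, and
$\phi(x)\le\phi_t(x)$ gives $r^2-2r\le\rho^2$. Then $v\le r\le\rho+2$. So
$|v|\le1.5\rho$ in all cases. The function $(t,u)\mapsto\norm{u-P(a)}-(t-a)$ is
$\sqrt2$-Lipschitz and nonpositive on $E$. Therefore
\[
r\ge\frac{\rho-|v|/100+v}{\sqrt2}\ge0.68\rho+0.7v\ge1.01\Bigl(v+\frac\rho8\Bigr)
\ge\norm{\gamma(\bar t)-\gamma(a)}\ge\dist(\bar x,E).\qedhere
\]
\end{proof}

\subsection{Unpredictability}
\begin{lemma}\label{lem:predict}
Let $\tau\in\mathcal T$, $x=(t,u)$, and $D=1+|t-\tau|$. If $\Phi(x)<\Phi_\tau(x)$,
then $\Phi_\tau(x)+t\le CD^{\sqrt2}$. Moreover,
$\Pr(\Phi(x)<\Phi_\tau(x)\mid\theta_\tau)\le(C/D)^{k/16}$.
\end{lemma}
\begin{proof}
\emph{Step 1: the known function grows slowly around $\gamma(\tau)$.} With
$\varrho=\norm{x-\gamma(\tau)}$, we claim that
\begin{equation}
\Phi_\tau(x)+t\le C(1+\varrho)^{\sqrt2}.
\label{eq:growth}
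\end{equation}
Suppose that $\varrho\le R_{l-3}$ for some level $l$, and take the smallest such
level. Let $[a,b]$ be the level-$l$ interval containing $\tau$. Then $t\le b$, and
\eqref{eq:rest} gives $\norm{u-P(a)}\le4R_{l-3}$. Since $\tau-a\ge R_{l-1}$, we also
have $\norm{u-P(a)}\le R_{l-3}+(\tau-a)/100\le t-a$. So $x$ lies in the core of this
platform, and $\Phi_\tau(x)+t\le2R_l+20$. Either $l=0$ or
$R_l=R_{l-4}^{\sqrt2}<\varrho^{\sqrt2}$, which gives \eqref{eq:growth}.

If there is no such level, then $T<R_{l_*-3}^{\sqrt2}<\varrho^{\sqrt2}$. In that
case \eqref{eq:growth} follows from $\bg(x)+t\le CT+3\varrho$.

\emph{Step 2: a new piece can win only near its core.} If $\Phi(x)<\Phi_\tau(x)$,
some piece with start $a>\tau$ is active for $\Phi$ at $x$. Let $x'=(t',u')$ be the
nearest point of its core, at distance $r$. By \eqref{eq:core},
$\norm{u'-P(\tau)}\le t'-\tau\le D+r$, so $\varrho\le2D+3r$. Now \eqref{eq:basic}
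and \eqref{eq:growth} give $r^2-2r\le C(D+r)^{\sqrt2}$. Since $\sqrt2<2$,
\begin{equation}
r\le CD^{1/\sqrt2},\qquad \Phi_\tau(x)+t\le CD^{\sqrt2}.
\label{eq:near}
\end{equation}

\emph{Step 3: new cores are unlikely to be near $x$.} We may assume that $D$
exceeds a large constant, since otherwise the probability bound is trivial. Then
$r\le D/4$. Put $s=\min\{t,T\}$. Because $\tau<t'\le T$ and $|t-t'|\le r$, the event
is empty unless $s\ge\tau+D/2$, and on the event we have $|s-t'|\le r$. Assume
$s\ge\tau+D/2$ and choose $l$ with $R_l\le D/2<R_{l+1}$. Then $0\le l\le l_*$, and
\eqref{eq:scales} and \eqref{eq:near} give $r\le CR_{l-3}$.

Suppose that the new piece is a path piece or a platform of level at most $l$.
Then $\norm{u'-P(t')}\le7R_{l-3}$, and so $\norm{u-P(s)}\le CR_{l-3}$. The interval
$(\tau,s]$ contains a multiple of $R_l$. By \eqref{eq:anti}, this case has
probability at most $(C\delta_{l-3})^k$.

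Suppose instead that it is a platform of level greater than $l$. Its start
$a\le T$ lies in $(\tau,\tau+2D]$ and is a multiple of $R_{l'}$, for some $l'$ at
least as large as its level. Moreover, $\norm{u-P(a)}\le CR_{l'-3}$. For each
$l'>l$ there are at most four such multiples, since $2D<4R_{l+1}$. By
\eqref{eq:anti}, each contributes probability at most $(C\delta_{l'-3})^k$.

The total is at most $4\sum_{l'\ge l}(C\delta_{l'-3})^k\le(8C\delta_{l-3})^k$.
Finally, $\delta_{l-3}\le R_{l+1}^{-1/16}\le(2/D)^{1/16}$.
\end{proof}

\subsection{Smoothing}
We use the sup-convolution \citep{lasry1986}:
\[
G(x)=\max_y\bigl\{\Phi(y)-2\norm{x-y}^2\bigr\},\qquad
G_\tau(x)=\max_y\bigl\{\Phi_\tau(y)-2\norm{x-y}^2\bigr\}.
\]
The function $\Psi(y)=2\norm y^2-\Phi(y)$ is a maximum of $2$-strongly convex
functions, and $G(x)=\Psi^*(4x)-2\norm x^2$. The conjugate $\Psi^*$ is convex and
$\frac12$-smooth, so $G$ is $4$-smooth. The maximizer $y$ is unique and satisfies
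$4x\in\partial\Psi(y)$. By Danskin's theorem,
\begin{equation}
\nabla G(x)=4(y-x)\in\operatorname{conv}\{\nabla\phi(y):\phi\text{ is active at }y\}.
\label{eq:danskin}
\end{equation}
The same statements hold for $G_\tau$ and $\Phi_\tau$.

The ordering in (i) is inherited from $\Phi_\tau\ge\Phi_{\tau'}\ge\Phi$. The
gradient bound follows from \eqref{eq:basic}, \eqref{eq:active}, and
\eqref{eq:danskin}. The gap bound follows from $G\ge\Phi\ge-T-1$ and
$G(0)\le\bg(0)+1\le2T+23$.

If $\norm{\nabla G(x)}<1/40$, then \eqref{eq:danskin} forces $y$ into the
exceptional set of Lemma~\ref{lem:ascent}, and $\norm{x-y}<1$. Hence
$\norm{u-Z}\le6$, which completes (ii).

For (iii), let $y=(t_y,u_y)$ be the maximizer for $G_\tau(x)$, and put
$D_y=1+|t_y-\tau|$. This point is determined by $\theta_\tau$, and
\[
0\le G_\tau(x)-G(x)\le\Phi_\tau(y)-\Phi(y).
\]
Fix $\theta_\tau$. If the right side vanishes for all values of the remaining
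vectors, there is nothing to prove. Otherwise, Lemma~\ref{lem:predict} gives
$\Phi_\tau(y)+t_y\le CD_y^{\sqrt2}$. By \eqref{eq:basic}, every piece active for
$\Phi_\tau$ at $y$ then has gradient norm at most $CD_y^{1/\sqrt2}$. Applying
\eqref{eq:danskin} to $G_\tau$ yields $|D-D_y|\le\norm{x-y}\le CD_y^{1/\sqrt2}$, and
so $D/C\le D_y\le CD$. Both bounds in \eqref{eq:hidden} now follow from
Lemma~\ref{lem:predict} at $y$ and from $\Phi(y)+t_y\ge-1$. \qed

\section{Proofs for the hard instances}
\label{app:hard}
The instances are random, so we may condition on the seed of the algorithm and
treat it as deterministic.

\subsection{A chain rule for triangular discrimination}
For two laws with densities $p,p'$, let $\td(p,p')=\int(p-p')^2/(p+p')\in[0,2]$.
By Cauchy--Schwarz, their total variation distance is at most
$\sqrt{\td(p,p')/2}$.

\begin{lemma}\label{lem:chain}
Consider two laws $\mathsf P,\mathsf P'$ of a finite sequence of observations. Let
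$p_r,p_r'$ be the densities of the first $r$ observations. For a history $y$ of
length $r$, let $\td_r(y)$ be the discrimination between the two conditional laws
of the next observation. Then
\[
\td(\mathsf P,\mathsf P')\le4\sum_{r\ge0}\int\min\{p_r(y),p_r'(y)\}\,\td_r(y)\,dy.
\]
\end{lemma}
\begin{proof}
We have $\td(p,p')=2-4\int pp'/(p+p')$. Fix a history with densities $p,p'>0$, and
put $\alpha=p/(p+p')$. Let $v,v'$ be the conditional densities of the next
observation. Then
\[
\frac{pv\cdot p'v'}{pv+p'v'}
=\frac{pp'}{p+p'}\left[(1-\alpha)v+\alpha v'
-\frac{\alpha(1-\alpha)(v-v')^2}{\alpha v+(1-\alpha)v'}\right].
\]
Since $\alpha v+(1-\alpha)v'\ge\alpha(1-\alpha)(v+v')$, the bracket integrates to at
least $1-\td(v,v')$. This history therefore lowers $\int pp'/(p+p')$ by at most
$\min\{p,p'\}\td(v,v')$. Histories with $pp'=0$ contribute nothing. Summing over
$r$ proves the lemma.
\end{proof}

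\subsection{Proof of Theorem~\ref{thm:core}}
Take $G$ from Proposition~\ref{prop:valley} with $k=63$.

\paragraph{Interpolation.}
Let $\psi$ be the convolution of $(1-|s|)_+$ with an even $C^\infty$ probability
density supported in $[-\frac12,\frac12]$. For a mesh size $h>0$ and an array
$(v_\nu)_{\nu\in\mathbb Z^{64}}$, define
\[
S[v](x)=\sum_\nu v_\nu\prod_{l=1}^{64}\psi(x_l/h-\nu_l).
\]
Near any point, $S[v]$ depends on at most $4^{64}$ entries, whose sites $h\nu$ are
within distance $Ch$. If these entries are at most $s$ in absolute value, the
derivative of order $p\ge0$ has norm at most $C_psh^{-p}$. Also, $S$ reproduces
affine functions, because linear interpolation and convolution with an even
density both do.

Put $g_\nu=G(h\nu)$. After subtracting the tangent plane of $G$ at a given point,
the relevant entries are $O(h^2)$. Hence, everywhere,
\begin{equation}
|S[g]-G|\le Ch^2,\qquad \norm{\nabla S[g]-\nabla G}\le Ch,\qquad
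\lVert\nabla^{p+1}S[g]\rVert_{\rm op}\le C_ph^{1-p}\quad(p\ge1).
\label{eq:spline}
\end{equation}
Fix the constant $h$ so that the first two bounds are at most $1/200$.

\paragraph{The components.}
Let $N_0$ be a large constant. If $N<N_0$, set $f_i=S[g]$ for all $i$. Otherwise,
do the following independently at each site $\nu$. Draw $\zeta_\nu$ with density
$2\cos^2(\pi s)$ on $[-\frac12,\frac12]$, and define the \emph{anchor}
$A_\nu=g_\nu+\sqrt N\zeta_\nu$. Draw $(\chi_{i,\nu})_{i\le N}$ uniformly among the
sign vectors with exactly
\begin{equation}
\left\lfloor\frac N2\Bigl(1+\frac{g_\nu-A_\nu}{\sqrt N}\Bigr)\right\rfloor
\in\Bigl[\frac N4-1,\frac{3N}4\Bigr]
\label{eq:count}
\end{equation}
positive entries. Set $v_{i,\nu}=A_\nu+\sqrt N\chi_{i,\nu}$ and $f_i=S[v_i]$. Then
\[
|v_{i,\nu}-g_\nu|\le2\sqrt N,\qquad
\Bigl|\frac1N\sum_iv_{i,\nu}-g_\nu\Bigr|\le\frac2{\sqrt N}.
\]
For large $N_0$, these bounds and \eqref{eq:spline} give $|f-G|\le1$,
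$\norm{\nabla f-\nabla G}\le1/100$, and all the regularity claims of the theorem.
Write the output as $\hat x=(\hat t,\hat u)$. By Proposition~\ref{prop:valley}(ii),
it remains to prove $\Pr(\norm{\hat u-Z}\le6)\le3/5$.

\paragraph{A stronger oracle.}
For a call to component $i$, we process each relevant site $\nu$ in turn. We make
the following observations, omitting any that are already known.
\begin{enumerate}
\item Reveal $A_\nu$. This observation has weight $1/N$.
\item Reveal $\chi_{i,\nu}$. This observation has weight $1/N$.
\item If $\lfloor N/8\rfloor$ signs at $\nu$ are now known, \emph{open} the site by
revealing $g_\nu$ and all its signs. This observation has weight $1$.
\end{enumerate}
If $N<N_0$, we simply open each relevant site by revealing $g_\nu$. The
observations determine all derivatives of $f_i$ at the query point. With $Q$
calls, their total weight is at most $CQ/N$ on every run. We pad the sequence to a
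fixed length with empty observations of weight zero. The site, type, and weight of
the next observation are functions of the history. Let $\mathsf P_\theta$ be the
law of the sequence given $\theta$.

\paragraph{One observation.}
Consider $\theta,\theta'$ and a history that is possible under both. Suppose that
the next observation has site $\nu$ and weight $w$, and put $\mu=|g_\nu-g'_\nu|$.
We claim that
\begin{equation}
\td_r\le20\,w\,(1+\mu^2)\,\ind{\mu\ne0}.
\label{eq:single}
\end{equation}
Given $\theta$, the sites are independent. The conditional law of the observation
thus depends only on $g_\nu$ and on earlier observations at $\nu$. This settles the
case $\mu=0$. For an opening, use $\td_r\le2$.

For an anchor, use $\td(p,p')\le2\int(\sqrt p-\sqrt{p'})^2$. The square root of the
density of $\zeta_\nu$ is absolutely continuous on $\R$, and its derivative has
squared $L^2$ norm $\pi^2$. The shift is $\mu/\sqrt N$, so $\td_r\le2\pi^2\mu^2/N$.

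For a sign, fewer than $N/8$ signs at $\nu$ are known. By \eqref{eq:count}, the two
conditional probabilities of a positive sign lie in $[0.1,0.9]$. They differ by at
most $(\sqrt N\mu/2+1)/(7N/8)\le(1+\mu)/\sqrt N$. Hence $\td_r\le10(1+\mu)^2/N$,
which completes the proof of \eqref{eq:single}.

\paragraph{The adversary.}
Draw $\tau$ uniformly from $\mathcal T$. Obtain $\theta'$ from $\theta$ by keeping
$\theta_\tau$ and resampling all other vectors. The pair $(\theta,\theta')$ is
exchangeable. Define
\[
W_\nu(\theta,\theta')=\bigl(1+(g_\nu-g_\nu')^2\bigr)\ind{g'_\nu<g_\nu}.
\]
We have $g_\nu\le G_\tau(h\nu)$. Given $\theta$ and $\tau$, the law of $\theta'$ is
the conditional law of $\theta$ given $\theta_\tau$. Let $t$ be the first
coordinate of $h\nu$. For every $\theta$ and $\nu$, \eqref{eq:hidden} gives
\[
\E[W_\nu(\theta,\theta')\mid\theta]
\le\frac CT\sum_{\tau\in\mathbb Z}(1+|t-\tau|)^{2\sqrt2-63/16}\le\frac CT,
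\]
because $63/16-2\sqrt2>1$. This is the estimate \eqref{eq:one-sided}.

The right side of \eqref{eq:single} equals
$20w[W_\nu(\theta,\theta')+W_\nu(\theta',\theta)]$. Apply Lemma~\ref{lem:chain},
bounding the minimum by $p_r$ for the first term and by $p_r'$ for the second. By
exchangeability, the two resulting terms have the same expectation. Writing
$w_r,\nu_r$ for the successive weights and sites, we obtain
\[
\E\td(\mathsf P_\theta,\mathsf P_{\theta'})
\le160\,\E_\theta\,\E_{\mathsf P_\theta}\sum_rw_r\,
\E_{\theta'\mid\theta}W_{\nu_r}(\theta,\theta')\le\frac{CQ}{NT}.
\]

If $\norm{Z-Z'}>12$, the events $\norm{\hat u-Z}\le6$ and $\norm{\hat u-Z'}\le6$ are
disjoint. Their probabilities under $\mathsf P_\theta$ and $\mathsf P_{\theta'}$,
respectively, then sum to at most one plus the total variation distance. By
Proposition~\ref{prop:valley}(ii), $\Pr(\norm{Z-Z'}\le12)\le T^{-2}$. Averaging and
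using Jensen's inequality gives
\[
2\Pr(\norm{\hat u-Z}\le6)\le1+T^{-2}+\sqrt{\frac{CQ}{NT}}.
\]
For $Q\le cNT$ with small $c$, the right side is at most $6/5$. \qed

\subsection{Proof of Proposition~\ref{prop:parallel}}
We use the pointer and candidate-query device of \citet{zhou2026}. List
$\mathcal T$ as $\tau_1<\cdots<\tau_J$. Write $G^i=G_{\tau_i}$ for $i\le J$ and
$G^i=G$ for $i>J$. Since $G^i\ge G$, equality of values at a point implies equality
of gradients there. Set $\pi_0=1$. Let $\pi_r$ be the least $i>\pi_{r-1}$ such that
$G^i=G$ at all queries of round $r$. Let $K$ be the number of rounds.

For each $i\le J$, simulate the algorithm on $G^i$ and call its output $\hat x_i$.
Define the simulated pointer by the same rule, with $G^i$ in place of $G$, until it
reaches $i$. Let $X_i$ be the set of queries in the following round, or the empty
set if there is no such round. Both $X_i$ and $\hat x_i$ are determined by
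$\theta_{\tau_i}$.

If the true pointer satisfies $\pi_r=i$, then $G^i=G$ at all queries through round
$r$. By induction, the true and simulated runs have the same replies and pointers
through that round. So the next true queries are $X_i$ if $r<K$, and the true
output is $\hat x_i$ if $r=K$.

Let $s_i$ be the least $s\ge1$ such that $G^{i+s}=G$ on $X_i$. This is the jump of
the true pointer whenever it leaves $i$. Suppose that $i+s\le J$, and take
$x=(t,u)\in X_i$. The time $t$ is at distance at least $s/2$ from $\tau_i$ or from
$\tau_{i+s}$. Also, $G(x)<G^{i+s}(x)$ implies $G(x)<G^i(x)$. Applying
\eqref{eq:hidden} at the more distant of the two times and summing over $X_i$
gives
\[
\Pr(s_i>s)\le n(C/s)^{k/16}.
\]
For $i+s>J$, this probability is zero. If $s\ge Cn^{32/k}$, the bound is at most
$(C/s)^{k/32}\le(C/s)^{3/2}$. Hence $\E(s_i-s_0)_+\le1/100$ for
$s_0=\lceil C'n^{32/k}\rceil$, where $C'$ is a large constant.

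Suppose that $K\le J/(2s_0)$. Then $\pi_K>J$ forces
$\sum_{i\le J}(s_i-s_0)_+\ge J/2$, which has probability at most $1/50$ by Markov's
inequality. Otherwise, the output is one of $\hat x_1,\ldots,\hat x_J$. By
Proposition~\ref{prop:valley}(ii), the probability that any of them has gradient
norm below $1/40$ is at most $JT^{-2}\le1/T$. Since $J\ge T/4$, the proposition
follows. \qed

\subsection{The cost of a single stage}
The following standard example covers the regime in which the valley would be too
short.

\begin{lemma}\label{lem:one}
For $N\ge N_0$, there are random $4$-smooth functions $f_1,\ldots,f_N$ on $\R$ whose
average satisfies $f(0)-\inf f\le4$, $|f'|\le7$, and $|f_i'-f'|\le2\sqrt N$. Every
algorithm with at most $cN$ calls has $\Pr(|f'(\hat x)|>1/100)\ge2/5$.
\end{lemma}
\begin{proof}
Draw a uniform sign $\varsigma$. Draw a uniform sign vector $\chi$ with exactly
$\lceil N/2+\sqrt N\rceil$ entries equal to $\varsigma$. Let
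$f_i(x)=4\sqrt{1+x^2}+\sqrt N\chi_ix$. The average is
$4\sqrt{1+x^2}+\varsigma\beta x$ with $\beta\in[2,3]$, which gives the stated
bounds. Moreover, $|f'(\hat x)|\le1$ forces $\varsigma\hat x<0$.

A call reveals at most one new sign. While fewer than $N/8$ signs are known, the
conditional probabilities of a positive sign under $\varsigma=\pm1$ lie in
$[0.1,0.9]$ and differ by $O(N^{-1/2})$. By Lemma~\ref{lem:chain}, the two laws of
$Q\le N/8$ replies have discrimination $O(Q/N)$. For $Q\le cN$, their total
variation distance is at most $1/5$, so success has probability at most $3/5$.
\end{proof}

\section{Proofs for the stochastic results}
\label{app:stochastic}
Write $\Lambda=L\Delta/\be^2$. Let $N=1+\sigma^2/\be^2$ for stochastic problems and
$N=M$ for finite sums. The round complexities in Theorems~\ref{thm:stochastic}
and~\ref{thm:finite} both have the form
\begin{equation}
\Theta\!\left(\Lambda+\frac{N+\sqrt N\Lambda}n\right).
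\label{eq:common}
\end{equation}
We prove this for the two settings together. Assumption~\ref{ass:strong} implies
Assumption~\ref{ass:stochastic}, so it suffices to prove the stochastic lower bound
under the former and the upper bound under the latter.

\subsection{The lower bound}
By the theorem of \citet{kashin1977}, there is a universal $c_*\in(0,1]$ such that
every $\R^d$ has a subspace of dimension $\lfloor d/2\rfloor$ on which
$\normone v\ge c_*\sqrt d\norm v$. Let $d'=\max\{64,\lfloor d/2\rfloor\}$. After
decreasing $c_*$ to cover $64\le d<128$, we get a matrix $V\in\R^{d\times d'}$ with
orthonormal columns such that $\normone{Vv}\ge c_*\sqrt d\norm v$ for all $v$.

Regard each hard family as defined on $\R^{d'}$, by ignoring extra coordinates. If
its components are $L'$-smooth and its gap is at most $\Gamma$, replace $f_i$ by
\begin{equation}
x\mapsto\frac{\alpha^2L'}L\,f_i\!\left(\frac L{\alpha L'}V^\top x\right),
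\qquad \alpha=\frac{300\,\be}{c_*}.
\label{eq:scale}
\end{equation}
The new components are $L$-smooth, and their gradients are $\alpha V$ times the
old ones. The new gap is at most $\Delta$ if $L'\Gamma\le c\Lambda$. Each new call
can be simulated by one old call. If the old gradient norm at the output exceeds
$1/100$ with probability $2/5$, the new instance violates the chosen criterion on
average. Hence some fixed realization violates it.

For finite sums, use $N'=M$ components. For stochastic problems, use
$N'=\max\{1,\lfloor c\sigma^2/\be^2\rfloor\}$ components and let every worker sample
uniformly among them. The noise is zero if $N'=1$, and is at most
$C\alpha\sqrt{N'}\le\sigma$ otherwise. An algorithm that chooses components can
simulate any stochastic algorithm by drawing the indices itself. In both settings,
$N'=\Theta(N)$.

Let $T=c\Lambda/\sqrt{N'}$ with small $c$. If $T\ge T_0$, apply
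Theorem~\ref{thm:core} with $L'=C\sqrt{N'}$ and $\Gamma=5T$. It forces
$\Omega(N'T)=\Omega(N+\sqrt N\Lambda)$ calls. If $T<T_0$, then
$\sqrt{N'}\ge\Omega(\Lambda)$, so $N'\ge N_0$ when $C_0$ is large.
Lemma~\ref{lem:one} then forces $\Omega(N')=\Omega(N+\sqrt N\Lambda)$ calls. Thus,
for every $n$,
\begin{equation}
\text{the total number of calls is }\Omega(N+\sqrt N\Lambda).
\label{eq:total}
\end{equation}
A round contains at most $n$ calls, which gives the second term of
\eqref{eq:common}.

For the first term, let all samples or components equal $G$, with $k=d'-1\ge d/3$
and $T=c\Lambda\ge T_0$. Since $n\le2^d$, we have $n^{32/k}\le2^{96}$.
Proposition~\ref{prop:parallel} forces $\Omega(\Lambda)$ rounds.

In all three families, the rescaled gradient of $f$ has norm at most
$C\alpha\sqrt T$ or $7\alpha$. Both are at most $\sqrt{L\Delta}$ for small $c$ and
large $C_0$. So the stochastic instances satisfy Assumption~\ref{ass:strong}.

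\subsection{The upper bound}
Write $|g|=\normone g/\sqrt d$ for the $\ell_1$ criterion and $|g|=\norm g$ for the
$\ell_2$ criterion. In both cases the goal is $\E|\nabla f(\hat x)|\le\be$. The
direction in Algorithm~\ref{alg:vr} satisfies $\norm{s_t}\le1$ and
$\langle g,s_t\rangle\ge|g|-2\norm{g-z_t}$ for all $g$. Choose
\[
\eta=\frac{\be}{8L},\qquad I=\lceil16\Lambda\rceil,\qquad
q=\lceil\sqrt N\rceil,\qquad b=\lceil q/n\rceil.
\]
At a refresh, each worker uses all its components, or $\lceil64N/n\rceil$ samples.
The refresh error then has second moment at most $\be^2/64$. Each other step adds a
conditionally centered error of second moment at most $L^2\eta^2/(nb)$. Since
$nb\ge q$, we have $\E\norm{z_t-\nabla f(x_t)}^2\le\be^2/32$ for all $t$. Summing the
smoothness inequality gives
\[
\E|\nabla f(\hat x)|\le\frac\Delta{\eta I}+\frac{L\eta}2+\frac{2\be}{\sqrt{32}}\le\be.
\]
The number of rounds is at most $\lceil I/q\rceil\lceil64N/n\rceil+2Ib$, which has
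the order \eqref{eq:common}. This proves Theorem~\ref{thm:stochastic}.

\subsection{Proof of Corollary~\ref{cor:rate}}
Take $\sigma=H/2$ and replace $\Delta$ by $\min\{\Delta,H^2/(4L)\}$. Under
Assumption~\ref{ass:strong}, every sample gradient then has norm at most $H$. Let
$\be=c_1(K^{-1/2}+(nK)^{-1/3})$. If $c_1$ is small in terms of $L,H,\Delta$, then
$\Lambda\ge C_0$, and one of the first two terms of the lower bound in
Theorem~\ref{thm:stochastic} exceeds $K$. Hence some instance has
$\E\normone{\nabla f(\hat x)}>\sqrt d\,\be$. \qed

\section{Proofs for finite sums}
\label{app:finite}
\subsection{Proofs of Theorem~\ref{thm:finite} and Corollary~\ref{cor:higher}}
The round complexity is \eqref{eq:common} with $N=nm$. The lower bound on calls is
\eqref{eq:total}. For the upper bound on calls, run Algorithm~\ref{alg:vr} as if one
worker held all $M$ components.

For the corollary, take the family of Theorem~\ref{thm:core} with $N=M$, and ignore
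the remaining $d-64$ coordinates. Replace $f_i$ by $\alpha\beta f_i(x/\beta)$, where
$\alpha=300\epsilon$ and $\beta=(C_p\alpha\sqrt M/L_p)^{1/p}$. The $p$th derivatives
become $L_p$-Lipschitz, and the gap is at most $\Delta$ for
$T=\Delta/(5\alpha\beta)$. The hypothesis ensures $T\ge T_0$. The bound $cMT$ is the
claimed one. \qed

\subsection{Proof of Theorem~\ref{thm:infty}}
Here $\Lambda=L\Delta/\epsilon^2$.

\paragraph{Upper bound.}
Run Algorithm~\ref{alg:vr} on all $M$ components with $s_t=\Sign(z_t)$ and
\[
\eta=\frac\epsilon{8L},\qquad I=\lceil16\Lambda\rceil,\qquad
q=\bigl\lceil\sqrt{M/d}\bigr\rceil,\qquad b=dq.
\]
Each gradient difference has $\ell_2$ norm at most its $\ell_1$ norm, which is at
most $L\eta$. Hence $\E\normone{z_t-\nabla f(x_t)}\le\sqrt{dq/b}\,L\eta=L\eta$. The
smoothness inequality in $\ell_\infty$ gives
\[
\E\normone{\nabla f(\hat x)}\le\frac\Delta{\eta I}+\frac{L\eta}2+2L\eta\le\epsilon.
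\]
If $d\ge M$, then $q=1$ and the cost is $MI$. Otherwise, the cost is at most
$M\lceil I/q\rceil+2dqI=O(M+\sqrt{dM}\Lambda)$.

\paragraph{Lower bound.}
We use a direct sum, as \citet{zhanglin2026} and \citet{hubler2026} do for noise in
the spectral norm. Each block needs only $64$ coordinates here. Let
$B=\min\{\lfloor d/64\rfloor,M\}$, $N=\lfloor M/B\rfloor$, and $T=c\Lambda/\sqrt N$.

Suppose first that $T\ge T_0$. Place $B$ independent copies of the family of
Theorem~\ref{thm:core} on disjoint blocks of coordinates. Set the remaining $M-BN$
components to zero. Then
\[
f(x)=\frac NM\sum_{s=1}^Bf^{(s)}(x^{(s)}),\qquad \frac12\le\frac{BN}M\le1.
\]
The gap is at most $5T$. Every component satisfies Assumption~\ref{ass:infty} with
constant $L'=C\sqrt N$.

Let $Q_0=\Theta(NT)$ be the budget in Theorem~\ref{thm:core}. Consider an algorithm
with at most $BQ_0/10$ calls, of which $Q_s$ go to block $s$. Simulate the other
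blocks, and stop before the calls to block $s$ exceed $Q_0$. This gives an
algorithm for a single copy, so
\[
\Pr\bigl(\norm{\nabla f^{(s)}(\hat x^{(s)})}>1/100\bigr)\ge2/5-\Pr(Q_s>Q_0).
\]
The average over $s$ of the last probability is at most $1/10$. It follows that
$\E\normone{\nabla f(\hat x)}\ge3/2000$. Now rescale as in \eqref{eq:scale}, with $V$
the identity and $\alpha=1000\epsilon$. The number of calls needed is
$\Omega(MT)=\Omega(M+\sqrt{MB}\Lambda)$.

If $T<T_0$, then $M\ge N\ge N_0$ and $\sqrt{MB}\Lambda=O(\sqrt{MBN})=O(M)$.
Lemma~\ref{lem:one}, placed on one coordinate and rescaled in the same way, gives
$\Omega(M)$ calls. Since $B\ge\min\{d,M\}/128$, both cases give the stated bound.
\qed

\end{document}
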